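# Sequential Kolmogorov–Smirnov tests along a steered route: worst-case limits on false alarms and detection delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The windowed Kolmogorov–Smirnov (KS) test of Madrid Padilla, Athey, Reinhart and Scott has an alarm threshold that depends neither on the background spectrum nor on the number $D$ of energy channels. We ask how far this guarantee extends to a mobile detector whose known background varies between sites, and whose route responds to earlier readings. We prove that the KS statistic $\Delta$, centered at the backgrounds actually visited, satisfies
$$P(\Delta\ge c)\le 2D^{\rho}\exp\Big\{-\frac{6\rho c^2}{1+\rho+\rho^2}\Big\},\qquad 0<\rho\le1 .$$
We construct maps and routes that attain the optimized exponent when $D\to\infty$, $c^2$ is proportional to $\log D$, and the window is much longer than $(\log D)^2$. We then show that changing the test cannot remove the dependence on $D$. For a range of weak anomalies, and a mean time to false alarm polynomial in $D$, we find the leading constant of the optimal delay in the worst case over maps and routes. In that regime the recalibrated KS test is asymptotically within a factor $(e^2-1)/6<1.065$ of this minimax delay.

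Key words: Dvoretzky–Kiefer–Wolfowitz inequality, adaptive sampling, change detection, minimax lower bound

## 1 Introduction

### 1.1 Detectors that follow their readings

A search for a radiological source is often made from a vehicle, with the help of a map of the normal gamma-ray spectrum. The operator need not follow a fixed itinerary, and may return to a place that looked suspicious. The backgrounds that the detector encounters then depend on the noise in its earlier readings.

Madrid Padilla et al. (2016) proposed a test for such searches, based on KS statistics over the most recent $L$ time steps. For a constant background, their Corollary 2 bounds the expected number of false alarms in $T$ steps by $2TL\exp(-2c^2)$, where $c$ is the threshold. This bound is the same for every spectrum and every number of channels. They recommend the test for mobile detectors with spatially varying backgrounds, but their theorems do not treat that variation.

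We determine how much of the guarantee survives. There are three findings.

1. A finite-sample tail bound holds for every map and every route (Theorem 1). It improves on a union bound over the $D$ channels, by a factor of three in the squared size of a typical fluctuation.
2. Its exponent is exact in the worst case, for large $D$, long windows and $c^2\asymp\log D$ (Theorem 3). In particular, steering alone can make a false alarm nearly certain when $c^2/\log D$ is a constant below $1/6$.
3. Every stopping rule pays for steering in the worst case. In the weak-anomaly regime (4) below, we obtain the minimax delay with its exact leading constant. No rule improves the worst-case delay of the recalibrated KS test by more than a factor of $1.065$ (Theorem 5).

### 1.2 A simple example

Suppose that the first site emits half of its photons in a central channel and half in the top channel. After some time the central channel shows a chance excess or deficit. An excess raises the empirical distribution function throughout the upper half of the spectrum, while a deficit leaves the lower half unaffected.

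The operator now moves to a site that repeats this pattern inside the upper half in the first case, and inside the lower half in the second. After about $\log_2D$ stages, one channel has collected all of the excesses and none of the deficits. The KS statistic is then of order $\sqrt{\log D}$.

This bisection mechanism is familiar from online learning (Rakhlin et al., 2015). Our concern is its exact strength, and whether a different test could be immune to it.

### 1.3 Outline

Section 2 gives the model and reviews related work. Section 3 treats false alarms of the KS rule, for binned and for raw energies. Section 4 treats all stopping rules, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Background on steered surveys

### 2.1 The model

Energies fall in channels $1,\dots,D$, with $D\ge2$. A *map* assigns a known distribution function $F_x$ on the channels to each site $x$ in a countable set. A *route* chooses the site $x_t$ as a function of the readings before time $t$. We call a map together with a route a *survey*.

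At time $t$ the detector records $N_t\sim\mathrm{Poisson}(\mu)$ photons, with $N_t$ independent of the past. In the absence of an anomaly, their channels $y_{t,1},\dots,y_{t,N_t}$ are independent draws from $F_{x_t}$. We write $P$ and $E$ for this null law, and $\mathcal F_t$ for the information at time $t$. The rate $\mu>0$ is fixed throughout.

We compare each photon with the background of the site where it was recorded:
$$S_{s:t}(j)=\sum_{k=s}^t\sum_{i=1}^{N_k}\big[\mathbf 1\{y_{k,i}\le j\}-F_{x_k}(j)\big],\qquad \Delta_{s:t}=\frac{\max_j|S_{s:t}(j)|}{\sqrt{N_{s:t}}}.$$
Here $N_{s:t}=N_s+\dots+N_t$, and $\Delta_{s:t}=0$ if the window is empty. With one site, this is the statistic of Madrid Padilla et al. (2016).

The *windowed KS rule* signals at time $t$ if $\Delta_{s:t}\ge c$ for some $s\ge1$ with $t-L<s\le t$. Let $A_T$ be the number of times $t\le T$ at which it signals.

### 2.2 Relation to earlier work

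**Independent observations.** For a single site, the bound $P(\Delta_{s:t}\ge c)\le2e^{-2c^2}$ is due to Massart (1990); Reeve (2024) gives a short proof and a refinement. For independent observations with different distributions, centered at their average distribution function, the bound holds with a larger absolute constant in place of the leading 2 (Bretagnolle, 1981; Shorack and Wellner, 1986, Chapter 25). A route fixed in advance therefore causes no dependence on $D$.

**Dependent observations.** Rakhlin et al. (2015) showed that uniform convergence can fail for thresholds on the line when the distributions are chosen adaptively. On $D$ points, the order $\sqrt{\log D}$ is known from their theory and from work on adversarial sampling (Ben-Eliezer and Yogev, 2020; Alon et al., 2021). The standard explicit bound is $2De^{-2c^2}$, from the Azuma–Hoeffding inequality and a union bound.

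Mineiro and Howard (2023) and Hultberg et al. (2026) construct confidence bands for the average conditional distribution function. Their bands are uniform in time and adapt to the instance, which ours do not. To our knowledge, neither the worst-case leading constant nor the worst-case tail exponent was known.

**Ideas that we borrow.** Our upper bound removes a component shared by all channels, as in the circular statistic of Watson (1961). It also raises a sum of exponentials to a power $\rho$, as in Gallager (1965). Our routes are a form of posterior matching, a method from feedback communication (Horstein, 1963; Shayevitz and Feder, 2011). The passage from one block of data to a lower bound on delay follows Lai (1998).

## 3 False alarms of the windowed KS rule

### 3.1 A tail bound for every route

Define
$$\alpha(\rho)=\frac{1+\rho+\rho^2}{6},\qquad \Psi(z)=\max_{0\le\rho\le1}\ \rho\Big\{\frac{z}{\alpha(\rho)}-1\Big\}.$$

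**Theorem 1.** *Let $Y_1,\dots,Y_N$ take values in $\{1,\dots,D\}$ and be adapted to a filtration $(\mathcal G_i)$. Put*
$$S(j)=\sum_{i=1}^N\big[\mathbf 1\{Y_i\le j\}-P(Y_i\le j\mid\mathcal G_{i-1})\big].$$
*For all $c>0$ and $0<\rho\le1$,*
$$P\Big(\max_jS(j)\ge c\sqrt N\Big)\le D^\rho\exp\Big\{-\frac{\rho c^2}{\alpha(\rho)}\Big\},\qquad E\max_jS(j)\le\sqrt{\frac{N\log D}{6}}. \tag{1}$$
*The same bounds hold for $-S$.*

The case $\rho=1$ is the union bound. To see why smaller $\rho$ helps, let $V$ be uniform on $[0,1]$. Almost surely,
$$\mathbf 1\{V\le u\}-u=\big[(V-u)\bmod 1-\tfrac12\big]+\big[\tfrac12-V\big].$$
The second term does not involve $u$, so it is shared by all channels. The first has variance $1/12$, compared with the $1/4$ used by Hoeffding's inequality. The proof interpolates between this decomposition and the union bound.

**Corollary 2.** *For every survey, $P(\Delta_{s:t}\ge c)\le2D^{-\Psi(c^2/\log D)}$, and hence*
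$$E(A_T)\le2TL\,D^{-\Psi(c^2/\log D)}.$$
*In particular, $E(A_T)\le1$ whenever*
$$c^2\ge\min_{0<\rho\le1}\alpha(\rho)\Big\{\log D+\frac{\log(2TL)}{\rho}\Big\}. \tag{2}$$

As an illustration, take the values $D=2048$, $T=1000$ and $L=50$ used by Madrid Padilla et al. (2016). Their constant-background threshold is $2.40$. Choosing $\rho=0.63$ in (2) gives the threshold $2.96$, which is valid for every route. The union bound would require $3.09$.

### 3.2 Routes that attain the bound

**Theorem 3.** *Fix $z>0$. Let $D\to\infty$ and $n/(\log D)^2\to\infty$. Then*
$$\sup_{\text{surveys}}P\big(\Delta_{1:n}\ge\sqrt{z\log D}\big)=D^{-\Psi(z)+o(1)}.$$
*If $z<1/6$, the supremum tends to 1.*

Thus the whole exponent in (1) is optimal, and so is the constant $1/6$ in the expectation bound. The route that achieves this keeps a posterior distribution for the channel at which a hypothetical anomaly is located. It then moves to a site whose spectrum separates the most plausible candidates.

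Take $n=L$ and restart the route every $L$ steps. At the threshold $c^2=z\log D$, this gives
$$E(A_T)\ge\lfloor T/L\rfloor\,D^{-\Psi(z)-o(1)}.$$
If $T\ge L$ and $\log L=o(\log D)$, this matches Corollary 2 up to a factor $D^{o(1)}$.

Suppose, under these conditions, that the constant-background calibration is used, so that $2TL=D^{2z}$. The worst-case expected number of false alarms is then $D^{2z-\Psi(z)+o(1)}$, although the nominal value is 1. Since $\rho/\alpha(\rho)\le2-\frac23(1-\rho)^2$, we have
$$2z-1\le\Psi(z)\le2z-1+\frac{3}{8z}.$$
For large $z$, nearly the full factor $D$ is lost.

### 3.3 Raw energies

Now let the $F_x$ be continuous distribution functions on the line. Define $\widetilde\Delta_{s:t}$ like $\Delta_{s:t}$, with a supremum over all real energies. The number of sites then takes over the role of the number of channels.

**Corollary 4.** *Fix $z>0$. Let $m\to\infty$, $n/(\log m)^2\to\infty$ and $\log n=o(\log m)$. Then*
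$$\sup_{\text{surveys with at most }m\text{ sites}}P\big(\widetilde\Delta_{1:n}\ge\sqrt{z\log m}\big)=m^{-\Psi(z)+o(1)}.$$

## 4 A limit for all stopping rules

There is an easy way to recover the original calibration. One applies to each photon the probability integral transform of its own site, with randomization inside channels (Rosenblatt, 1952). The transformed data are independent and uniform under the null, whatever the route. But a fixed energy now corresponds to different quantiles at different sites, so the original power guarantee no longer follows. We show that no method can keep both guarantees.

### 4.1 The minimax problem

An *anomaly of size $d$* is a family of distribution functions $(G_x)$ for which some channel $j$ satisfies
$$G_x(j)-F_x(j)\ge d\ \text{ for all }x,\qquad\text{or}\qquad G_x(j)-F_x(j)\le-d\ \text{ for all }x.$$
With one site, this says that the KS distance is at least $d$. After an unknown time $t_0\ge0$, photons at site $x$ are drawn from $G_x$. Following Pollak (1985), we measure the delay of a possibly randomized stopping rule $\tau$ by
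$$\mathrm{Del}(\tau)=\sup_G\ \sup_{t_0}\ E_{t_0,G}(\tau-t_0\mid\tau>t_0).$$
The suprema are over anomalies of size $d$ and times with $P(\tau>t_0)>0$. The minimax delay at mean time to false alarm $\gamma$ is
$$\mathrm{Del}^*=\sup_{\text{surveys}}\ \inf_{\tau:\,E\tau\ge\gamma}\mathrm{Del}(\tau). \tag{3}$$
The rule may be tailored to the map and the route, but it does not choose the route.

We work in the regime
$$D\to\infty,\qquad\frac{\log\gamma}{\log D}\to r\in(0,\infty),\qquad d^2\log D\to0,\qquad\log(1/d)=o(\log D). \tag{4}$$
For example, $d=1/\log D$ is allowed.

### 4.2 The optimal delay

Define
$$\beta(\rho)=\frac{1-\rho}{e^{2(1-\rho)}-1}\quad(0\le\rho<1),\qquad\beta(1)=\frac12 .$$

**Theorem 5.** *Assume (4).*

*(a) The minimax delay is*
$$\mathrm{Del}^*=(1+o(1))\,\frac{\log D}{\mu d^2}\ \min_{0<\rho\le1}\beta(\rho)\Big(1+\frac r\rho\Big).$$

*(b) Let $\log L=o(\log D)$ and $Ld^2/\log D\to\infty$. Let $\tau_L$ be the first signal of the windowed KS rule, with $c^2$ equal to the right side of (2) at $T=2\gamma$. Then $E\tau_L\ge\gamma$ for every survey, and, uniformly over surveys,*
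$$\mathrm{Del}(\tau_L)\le(1+o(1))\,\frac{\log D}{\mu d^2}\min_{0<\rho\le1}\alpha(\rho)\Big(1+\frac r\rho\Big)\le\Big(\frac{e^2-1}{6}+o(1)\Big)\mathrm{Del}^*.$$

For routes fixed in advance, Bretagnolle's inequality and the proof of (b) give a delay of at most $(1+o(1))\log\gamma/(2\mu d^2)$. On the other hand, $\beta(\rho)\ge1/(e^2-1)$ and $\beta(\rho)\ge\rho/2$. Part (a) therefore implies
$$\mathrm{Del}^*\ge\frac{1-o(1)}{\mu d^2}\Big(\frac{\log\gamma}{2}+\frac{\log D}{e^2-1}\Big).$$
The second term is a cost of steering that no test can avoid.

The anomalies in the lower bound have density $1+O(d)$ relative to the background. They are thus mixtures of the background with a weak, site-dependent source spectrum, which is the form described by Madrid Padilla et al. (2016).

The rule that attains (a) is a weighted KS rule, tuned to $d$. At channel $j$, it weights a photon from site $x$ by $\{u(1-u)\}^{-1/2}$, where $u=F_x(j)$ has its log-odds clipped to $[-2(1-\rho),\,2(1-\rho)]$. This is a truncated version of the weight of Anderson and Darling (1952). By (b), the gain from this weighting is small.

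## 5 Discussion

A threshold free of $D$ is available to the windowed KS rule when the route is fixed in advance. Under arbitrary steering it must be raised as in (2). Once this is done, the rule is close to minimax in the regime (4).

The results have limitations. Theorem 1 and Corollary 2 hold in finite samples, but the lower bounds are asymptotic and keep $\mu$ fixed. They do not show that the threshold $2.96$ is necessary when $D=2048$. The least favorable maps are also much more varied than one would expect of a real search area, and the routes may move freely between sites. We have not measured the effect on field data. Finding the exponent for maps with slowly varying spectra and limits on travel remains open.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M. and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *Proc. STOC*.

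Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23.

Ben-Eliezer, O. and Yogev, E. (2020). The adversarial robustness of sampling. *Proc. PODS*.

Bretagnolle, J. (1981). Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloq. Internat. CNRS* 307.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* 9.

Hultberg, B., Zachariah, D. and Ribeiro, A. H. (2026). Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.

Madrid Padilla, O. H., Athey, A., Reinhart, A. and Scott, J. G. (2016). Sequential nonparametric tests for a change in distribution: an application to detecting radiological anomalies. arXiv:1612.07867.

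Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Mineiro, P. and Howard, S. (2023). Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.

Pollak, M. (1985). Optimal detection of a change in distribution. *Ann. Statist.* 13.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* 57.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

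Watson, G. S. (1961). Goodness-of-fit tests on a circle. *Biometrika* 48.

## Appendix A. Proofs

Throughout, $w=1-\rho$ and $g_u(v)=\mathbf 1\{v\le u\}-u$. Inner products and unmarked norms are those of $L^2[0,1]$. Thus $\langle g_u,g_{u'}\rangle=\min(u,u')-uu'$.

### A.1 Proof of Theorem 1 and Corollary 2

Put $u_{ij}=P(Y_i\le j\mid\mathcal G_{i-1})$, with $u_{i0}=0$. Using independent extra randomness, draw $V_i$ uniformly from $(u_{i,Y_i-1},u_{i,Y_i}]$. Then $V_i$ is uniform on $[0,1]$ given $\mathcal G_{i-1}$ and $V_1,\dots,V_{i-1}$. Also $S(j)=\sum_ig_{u_{ij}}(V_i)$ almost surely.

By continuity we may take $0<\rho<1$. Fix $\lambda>0$ and set
$$\theta=\rho\lambda,\qquad a=\rho\Big(\frac1\theta-\frac1{e^\theta-1}\Big)\in(0,\rho).$$
This choice gives
$$ae^\theta+\rho-a=(e^\theta-1)/\lambda. \tag{5}$$
Let $\bar v$ denote the point of $[a,a+w]$ nearest to $v$.

*The part that depends on the channel.* Put $\Phi(u)=\int_0^1\exp\{\lambda(\mathbf 1\{v\le u\}+\bar v)\}\,dv$ and $C_1=(e^\lambda-1)/\lambda$. By (5),
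$$\Phi(a)=e^{\lambda a}\Big\{ae^\lambda+\frac{e^{\lambda w}-1}{\lambda}+(\rho-a)e^{\lambda w}\Big\}=C_1e^{\lambda a}.$$
The derivative of $C_1e^{\lambda u}-\Phi(u)$ is $(e^\lambda-1)(e^{\lambda u}-e^{\lambda\bar u})$. It is nonpositive for $u\le a$ and nonnegative for $u\ge a$. Hence $\Phi(u)\le C_1e^{\lambda u}$ on $[0,1]$, which says that
$$E\exp\{\lambda(g_u(V)+\bar V)\}\le C_1\qquad\text{for all }u\in[0,1]. \tag{6}$$

*The shared part.* Again by (5),
$$C_2:=Ee^{-\theta\bar V/w}=e^{-\theta a/w}\Big\{a+(\rho-a)e^{-\theta}+w\,\frac{1-e^{-\theta}}{\theta}\Big\}=e^{-\theta a/w}\,\frac{1-e^{-\theta}}{\theta}.$$

*Combining them.* We have
$$e^{\theta\max_jS(j)}\le\Big[\sum_{j=1}^D\exp\Big\{\lambda\sum_i\big(g_{u_{ij}}(V_i)+\bar V_i\big)\Big\}\Big]^\rho\exp\Big\{-\theta\sum_i\bar V_i\Big\}.$$
Apply Hölder's inequality with exponents $1/\rho$ and $1/w$, and use (6) conditionally at each step. This gives
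$$Ee^{\theta\max_jS(j)}\le D^\rho(C_1^\rho C_2^w)^N.$$

To evaluate the constant, let
$$\varphi(t)=\log\frac{\sinh(t/2)}{t/2}=\sum_{k\ge1}\log\Big(1+\frac{t^2}{4\pi^2k^2}\Big).$$
The series shows that $\varphi(t)\le t^2/24$ and $\varphi'(t)\le t/12$ for $t\ge0$. We have $\log C_1=\lambda/2+\varphi(\lambda)$, $w\log C_2=-\theta a+w\{\varphi(\theta)-\theta/2\}$ and $a=\rho\{1/2-\varphi'(\theta)\}$. The linear terms cancel, leaving
$$\log(C_1^\rho C_2^w)=\rho\varphi(\lambda)+w\varphi(\theta)+\rho\theta\varphi'(\theta)\le\frac{\lambda^2}{24}(\rho+w\rho^2+2\rho^3)=\frac{\rho\lambda^2\alpha(\rho)}{4}.$$
Therefore
$$Ee^{\rho\lambda\max_jS(j)}\le\exp\big\{\rho\big(\log D+N\lambda^2\alpha(\rho)/4\big)\big\}.$$

Markov's inequality with $\lambda=2c/\{\alpha(\rho)\sqrt N\}$ gives the tail bound. Jensen's inequality, optimized over $\lambda$, gives $E\max_jS(j)\le\sqrt{N\alpha(\rho)\log D}$, and we let $\rho\downarrow0$. Reversing the order of the channels gives the bounds for $-S$.

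For Corollary 2, condition on $\mathcal F_{s-1}$ and on all the counts. The photons in the window then satisfy the assumptions of Theorem 1, with conditional distribution functions $F_{x_k}$. Add the bounds for the two signs, optimize over $\rho$, and sum over the at most $TL$ windows. ∎

### A.2 Two least favorable profiles

Fix $0\le\rho<1$. A *profile* consists of a probability measure $\nu$ on an interval $[a,1-a]$ and a weight function $b$ on that interval. The number $a$ is unrelated to the one in A.1. Define
$$H=\int b(u)g_u\,\nu(du),\qquad\Gamma(u)=\langle g_u,H\rangle,\qquad h_u=b(u)g_u-wH.$$
Each $h_u$ integrates to zero over $[0,1]$, and $\int h_u\,\nu(du)=\rho H$. Put
$$K=\rho^2\|H\|^2,\qquad I=\int\|h_u\|^2\,\nu(du)-K,\qquad\xi=\int b(u)\langle h_u,g_u\rangle\,\nu(du).$$
Substituting $b(u)g_u=h_u+wH$ gives
$$\xi=I+\rho\|H\|^2,\qquad\text{and so}\qquad\rho\xi=\rho I+K. \tag{7}$$

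The kernel $\min(u,u')-uu'$ is the Green's function of $-d^2/du^2$ on $[0,1]$. For the profiles below, $\Gamma$ is therefore the unique $C^1$ function that vanishes at 0 and 1, is linear outside $[a,1-a]$, and satisfies $-\Gamma''=b\,d\nu/du$ inside. By symmetry, each formula for $\Gamma$ is verified by differentiating twice and checking that the tangent at $a$ passes through the origin.

**Profile A.** Let $a=\rho/2$, let $\nu$ be uniform, and let $b=1$. On $[a,1-a]$ we have $w\Gamma(u)=\{u(1-u)-a^2\}/2$. Hence
$$\langle h_u,H\rangle=\Gamma(u)-w\|H\|^2,\qquad\langle h_u,g_u\rangle=a^2+w\Gamma(u),\qquad\|h_u\|^2=a^2+w^2\|H\|^2.$$
Averaging the middle formula gives $\xi=\frac12\big(\frac14-\frac{w^2}{12}+\frac{\rho^2}{4}\big)=\alpha(\rho)/2$.

**Profile B.** Let
$$a=\frac1{1+e^{2w}},\qquad\nu(du)=\frac{du}{4wu(1-u)},\qquad b(u)=\frac{\kappa}{\sqrt{u(1-u)}},\qquad\kappa=2e^w.$$
On $[a,1-a]$ we have $w\Gamma(u)=\kappa\sqrt{u(1-u)}-1$. Here the tangent condition reads $\frac\kappa2\sqrt{a/(1-a)}=1$. With $C_0=\kappa^2-w^2\|H\|^2$, it follows that
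$$w\langle h_u,H\rangle=C_0-b(u),\qquad\langle h_u,g_u\rangle=1,\qquad\|h_u\|^2=2b(u)-C_0. \tag{8}$$
Under $\nu$ the log-odds $s$ is uniform on $[-2w,2w]$, and $b=2\kappa\cosh(s/2)$. Thus $\xi=\int b\,d\nu=2\kappa\sinh(w)/w$. The definition of $\xi$ also gives $\xi=\kappa^2-w\|H\|^2$. Consequently
$$\xi=\frac{2}{\beta(\rho)}=C_0-w\rho\|H\|^2. \tag{9}$$

Both profiles have the following two properties.

* **(P1)** On $[a,1-a]$, both $\|h_u\|^2$ and $\langle h_u,g_u\rangle$ are affine functions of $\langle h_u,H\rangle$.
* **(P2)** $I$ and $K$ are continuous in $\rho\in[0,1)$, with $I>0$, and with $K=0$ at $\rho=0$. As $\rho\uparrow1$, $I\to0$ and $K$ has a positive limit.

Property (P1) can be read from the displayed formulas. Property (P2) holds because $I=\int\|b(u)g_u-H\|^2\,\nu(du)$, and $\nu$ is nondegenerate but concentrates at $1/2$ as $\rho\uparrow1$.

### A.3 The route

Fix $\rho$, one of the two profiles, and a small $d>0$. Put $M=D-1$ and let $q$ be the quantile function of $\nu$, which is Lipschitz. For a positive probability vector $p$ on $\{1,\dots,M\}$, let $x(p)$ be a site with background
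$$F_{x(p)}(j)=u_j:=q\big(p(1)+\dots+p(j-1)+p(j)/2\big),\qquad1\le j\le M.$$
Set $u_0=0$ and $u_D=1$.

At this site, we identify functions of the channel with step functions on the cells $(u_{j-1},u_j]$. Let $\Pi$ be the orthogonal projection onto these step functions; it depends on the site. Note that $\Pi g_{u_j}=g_{u_j}$.

Define *anomaly $j$* to have density $1+d\,\Pi h_{u_j}$ relative to the background at each site. The $h_u$ are uniformly bounded, so this density is at least $1/2$ for small $d$. At channel $j$, the anomaly raises the distribution function by
$$d\langle\Pi h_{u_j},g_{u_j}\rangle=d\langle h_{u_j},g_{u_j}\rangle. \tag{10}$$

Let $\Lambda^j_t$ be the likelihood ratio of anomaly $j$ against the null for the readings at times $1,\dots,t$, with $\Lambda_0^j=1$. The route is
$$x_{t+1}=x(p_t),\qquad p_t(j)=\frac{\Lambda_t^j}{M\bar\Lambda_t},\qquad\bar\Lambda_t=\frac1M\sum_{j=1}^M\Lambda^j_t.$$
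The map consists of the countably many sites that can be reached.

Let $Q$ be the law under which $J$ is uniform on $\{1,\dots,M\}$ and the readings follow anomaly $J$. Then $\bar\Lambda_t$ is the density of $Q$ relative to $P$ on $\mathcal F_t$, and $p_t$ is the posterior distribution of $J$.

**Lemma 6.** *Put $\ell=\mu nd^2$. Suppose that $D\to\infty$, $d^2\log D\to0$ and $\ell/\log D\to\ell_0\in(0,2/I)$.*

*(a) Uniformly over $\mathcal A\in\mathcal F_n$,*
$$Q(\mathcal A)\le D^{K\ell_0/2+o(1)}P(\mathcal A)+o(1).$$
*If $\rho=0$, then $Q(\mathcal A)\le P(\mathcal A)+o(1)$.*

*(b) For Profile A, $S_{1:n}(J)/(\mu nd)\to\xi$ in $Q$-probability.*

*Proof.* Implicit constants depend only on $\rho$ and $\mu$. Put
$$\epsilon=\ell^{-2/3},\qquad\sigma=\min\big(n,\ \inf\{t:\max_jp_t(j)>\epsilon\}\big).$$
At time $k$, write $U_k=F_{x_k}(J)$ and $\tilde h_k=\sum_jp_{k-1}(j)h_{u_j}$, with $u_j=F_{x_k}(j)$.

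*Step 1: discretization.* For $1\le k\le\sigma$, at the site $x_k$,
$$\|\tilde h_k-\rho H\|_\infty=O(\epsilon),\qquad\|\Pi H-H\|_\infty=O(\epsilon). \tag{11}$$
Indeed, $\tilde h_k(v)$ is a Riemann sum of mesh at most $\epsilon$ for the function $s\mapsto h_{q(s)}(v)$, whose total variation is bounded uniformly in $v$. For the second bound, $H$ is Lipschitz and is constant on each of $[0,a]$ and $[1-a,1]$. Every cell meets $[a,1-a]$ in an interval of length $O(\epsilon)$.

*Step 2: two martingales.* Let $f_k$ be a function of the channel that is bounded by $O(d)$ and determined by $J$ and $\mathcal F_{k-1}$. Under $Q$,
$$\sum_{k\le t}\Big[\sum_{i\le N_k}f_k(y_{k,i})-\mu\langle f_k,1+dh_{U_k}\rangle\Big] \tag{12}$$
is a martingale in the filtration enlarged by $J$. If $f_k$ does not depend on $J$, then replacing $h_{U_k}$ by $\tilde h_k$ gives a martingale in $(\mathcal F_t)$.

Each of these martingales has variance $O(\ell)$ at time $n$. By Doob's inequality, it stays within $\ell^{9/10}$ of zero up to time $n$, except with probability $O(\ell^{-4/5})$. We use this for finitely many choices of $f_k$, and in the rest of this step we work outside the exceptional events.

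Take $f_k=d\,\Pi H$ in both martingales and subtract one from the other. By (11),
$$\mu d^2\Big|\sum_{k\le\sigma}\Big(\phi(U_k)-\int\phi\,d\nu\Big)\Big|=O(\ell^{9/10}) \tag{13}$$
for $\phi(u)=\langle h_u,H\rangle$. By (P1), (13) also holds for $\phi(u)=\|h_u\|^2$ and for $\phi(u)=\langle h_u,g_u\rangle$.

Next take $f_k=\log(1+d\,\Pi h_{U_k})$ in (12). Taylor expansion gives
$$\langle f_k,1+dh_{U_k}\rangle=\tfrac12d^2\|\Pi h_{U_k}\|^2+O(d^3)\le\tfrac12d^2\|h_{U_k}\|^2+O(d^3).$$
Since $d\ell=o(\sqrt\ell)$, (13) yields
$$\log\Lambda^J_\sigma\le\tfrac12\mu d^2\sigma(I+K)+O(\ell^{9/10}). \tag{14}$$

Finally, let $R$ be the law under which the route is the same, but photons have density $f_R=1+d\rho\,\Pi H$ relative to the background. Let $R_t$ be its density relative to $P$ on $\mathcal F_t$. Take $f_k=\log f_R$ in the second martingale. By (11), $\langle f_k,1+d\tilde h_k\rangle=d^2\{K/2+O(\epsilon+d)\}$ for $k\le\sigma$. Hence
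$$\log R_\sigma=\tfrac12\mu d^2\sigma K+O(\ell^{9/10}). \tag{15}$$

*Step 3: the posterior stays diffuse.* Since $E_Q(R_\sigma/\bar\Lambda_\sigma)=1$, we have $\bar\Lambda_\sigma\ge R_\sigma/\ell$ except with probability at most $1/\ell$. Combine this with (14) and (15). With $Q$-probability $1-O(\ell^{-4/5})$,
$$\log p_\sigma(J)\le I\ell/2-\log M+O(\ell^{9/10}).$$
Because $I\ell_0/2<1$, the right side is below $\log\epsilon$ for large $D$.

On the event $\{\sigma<n\}$, some index has posterior probability above $\epsilon$, so $Q(p_\sigma(J)>\epsilon\mid\mathcal F_\sigma)\ge\epsilon$. Therefore
$$Q(\sigma<n)\le\epsilon^{-1}Q(p_\sigma(J)>\epsilon)=O(\ell^{2/3-4/5})\to0.$$
Part (b) now follows from (12) with $f_k=d\,g_{U_k}$, together with (13) for $\phi(u)=\langle h_u,g_u\rangle$.

*Step 4: $Q$ is close to $R$.* Fix $k\le\sigma$ and condition on $\mathcal F_{k-1}$. Write $p=p_{k-1}$ and $\delta_j=\Pi(h_{u_j}-\rho H)$. By the Poisson generating function, the chi-square divergence of the $Q$-law of the $k$th reading from its $R$-law is
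$$\sum_{j,j'}p(j)p(j')\exp\Big\{\mu d^2\int_0^1\frac{\delta_j\delta_{j'}}{f_R}\Big\}-1=\mu d^2\int_0^1\frac{\big(\sum_jp(j)\delta_j\big)^2}{f_R}+O(d^4).$$
By (11), this is $O(d^2\epsilon^2+d^4)$.

Relative entropy is at most chi-square divergence. By the chain rule, the relative entropy of $Q$ from $R$ on $\mathcal F_\sigma$ is $O(\ell\epsilon^2+\ell d^2)=o(1)$. By Pinsker's inequality, their total variation distance on $\mathcal F_\sigma$ tends to zero.

Let $\mathcal B=\{\sigma=n,\ \log R_n\le K\ell/2+C\ell^{9/10}\}$. For a large constant $C$, Step 3 and (15) give $Q(\mathcal B)\to1$. Since $\mathcal A\cap\mathcal B\in\mathcal F_\sigma$,
$$Q(\mathcal A)\le R(\mathcal A\cap\mathcal B)+o(1)\le e^{K\ell/2+C\ell^{9/10}}P(\mathcal A)+o(1).$$
If $\rho=0$, then $R=P$, and the first inequality gives the stronger claim. ∎

### A.4 Proof of Theorem 3

The upper bound is Corollary 2. For the lower bound, consider the event
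$$\mathcal A=\Big\{\max_{j<D}S_{1:n}(j)\ge\sqrt{z\max(\mu n,N_{1:n})\log D}\Big\},$$
which implies $\Delta_{1:n}\ge\sqrt{z\log D}$. We show that
$$\sup_{\text{surveys}}P(\mathcal A)\ge D^{-\Psi(z)-o(1)}. \tag{16}$$

Use Profile A and put $z(\rho)=2\xi^2/I$. By (7), $z(0)=2\xi=1/6$. By (P2), $z(\rho)$ is continuous and tends to infinity as $\rho\uparrow1$.

Suppose that $z(\rho)>z$. Choose $\ell_0<2/I$ with $\xi^2\ell_0>z$, and define $d$ by $\mu nd^2=\ell_0\log D$. The assumption on $n$ gives $d^2\log D\to0$. By Lemma 6(b) and the law of large numbers for $N_{1:n}$, we have $Q(\mathcal A)\to1$.

If $z<1/6$, take $\rho=0$. Lemma 6(a) then gives $P(\mathcal A)\to1$.

If $z\ge1/6$, take any $z'>z$ and choose $\rho\in(0,1)$ with $z(\rho)=z'$. Lemma 6(a) gives $P(\mathcal A)\ge D^{-K/I-o(1)}$. By (7) and $\xi=\alpha(\rho)/2$,
$$\frac KI=\rho\Big(\frac\xi I-1\Big)=\rho\Big(\frac{z'}{\alpha(\rho)}-1\Big)\le\Psi(z').$$
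The function $\Psi$ is convex and finite, hence continuous. Letting $z'\downarrow z$ proves (16). ∎

### A.5 Proof of Corollary 4

Write $N=N_{1:n}$. For fixed $\delta>0$, the probability that $|N-\mu n|>\delta\mu n$ is exponentially small in $n$. It is therefore smaller than every fixed power of $1/m$, and we may neglect it.

*Upper bound.* Condition on the counts. For each site, mark quantiles of orders $1/N,\dots,(N-1)/N$. The marks divide the line into at most $mN$ channels, and every $F_x$ increases by at most $1/N$ across each channel. By monotonicity, $\widetilde\Delta_{1:n}$ exceeds the statistic for these channels by at most $N^{-1/2}$. Theorem 1 gives the upper bound, since $\log(mN)\sim\log m$.

*Lower bound.* Fix $z'>z$ and $\delta>0$ with $(1-\delta)z'>(1+\delta)z$. The bound (16) holds along every sequence with $n/(\log D)^2\to\infty$. So we can fix $D_0$ such that, for every $n_0\ge(\log D_0)^3$, some survey on $D_0$ channels satisfies
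$$P\Big(\max_{j<D_0}S_{1:n_0}(j)\ge\sqrt{z'\mu n_0\log D_0}\Big)\ge D_0^{-\Psi(z')-\delta}.$$
Put $k=\lfloor(1-\delta)\log m/\log D_0\rfloor$ and $n_0=\lfloor n/k\rfloor$, which tends to infinity.

Round every $F_x(j)$ down to a multiple of $n_0^{-2}$. For given readings, this can only increase $S_{1:n_0}(j)$. It changes the law of the readings by at most $\mu D_0/n_0$ in total variation. For large $m$, the displayed probability is thus still at least $D_0^{-\Psi(z')-2\delta}$, and there are at most $(n_0^2+1)^{D_0}$ distinct sites.

Run this rounded survey in $k$ stages, starting with the energy interval $(0,1]$. In each stage, divide the current interval into $2D_0-1$ equal pieces. The odd pieces serve as channels, with uniform energies inside each. The even pieces receive no photons, and the $j$th of them separates channel $j$ from channel $j+1$. At the end of the stage, take as the new interval the even piece whose index maximizes that stage's sum $S(j)$. Spend the remaining $n-kn_0$ steps at a site with energies in $(1,2]$.

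This uses at most $D_0^k(n_0^2+1)^{D_0}+1=m^{1-\delta+o(1)}$ sites. At any energy in the final interval, the total centered count equals the sum of the $k$ stage maxima, and these are independent. With probability at least $m^{-\Psi(z')-2\delta}$, that sum is at least
$$k\sqrt{z'\mu n_0\log D_0}=\sqrt{(1-\delta-o(1))\,z'\mu n\log m}.$$
When $N\le(1+\delta)\mu n$, this implies $\widetilde\Delta_{1:n}\ge\sqrt{z\log m}$ for large $m$. Let $\delta\downarrow0$ and then $z'\downarrow z$. ∎

### A.6 Proof of Theorem 5

*Lower bound in (a).* Use Profile B. By (8) and (10), each anomaly $j$ has size $d$. By (P2), we can choose $\rho\in(0,1)$ with $K/I=r$. Then (7) and (9) give
$$\frac2I=\frac{2(\rho+r)}{\rho I+K}=\beta(\rho)\Big(1+\frac r\rho\Big).$$
Fix $0<\ell_0<2/I$, so that $K\ell_0/2<r$. Let $n=\lfloor\ell_0\log D/(\mu d^2)\rfloor$, which is $D^{o(1)}$ by (4). Use the route of A.3, restarted from the uniform prior every $n$ steps.

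Suppose that $E\tau\ge\gamma$. There is a multiple $t_0$ of $n$ such that $P(\tau>t_0)>0$ and
$$P(\tau\le t_0+n\mid\tau>t_0)\le2n/\gamma.$$
Otherwise $P(\tau>kn)\le(1-2n/\gamma)^k$ for all $k$, which would give $E\tau\le\gamma/2$.

Given $\mathcal F_{t_0}$ and any randomization used by $\tau$, the event $\{\tau\le t_0+n\}$ depends only on the next block. Apply Lemma 6(a) to that block, and average conditionally on $\{\tau>t_0\}$:
$$\frac1M\sum_{j=1}^MP_{t_0,j}(\tau\le t_0+n\mid\tau>t_0)\le D^{K\ell_0/2+o(1)}\,\frac{2n}{\gamma}+o(1)=o(1).$$
Here $P_{t_0,j}$ is the law when anomaly $j$ begins after time $t_0$. Hence $\mathrm{Del}(\tau)\ge(1-o(1))n$, uniformly in $\tau$. Letting $\ell_0\uparrow2/I$ proves the lower bound.

*Two facts for the upper bounds.* Consider a rule that stops at its first signal.

* **(F1)** If the null probability of a signal at each time is at most $1/(2\gamma)$, then $E\tau\ge\sum_{t\ge0}(1-t/(2\gamma))_+\ge\gamma$.
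* **(F2)** Suppose that every window of $n$ post-change steps ends with a signal with conditional probability at least $1-\eta$, given the past. Considering successive disjoint windows gives $\mathrm{Del}(\tau)\le n/(1-\eta)$.

*Upper bound in (a).* Fix $\rho\in(0,1)$ and $\ell_0>\beta(\rho)(1+r/\rho)$. Put $n=\lceil\ell_0\log D/(\mu d^2)\rceil$ and $\ell=\mu nd^2$.

Use Profile B. Extend $b$ to $[0,1]$ by the constant value $b(a)=b(1-a)$, and keep the definition $h_u=b(u)g_u-wH$. We claim that
$$\|h_u\|^2\le2b(u)-C_0\qquad\text{for all }u\in[0,1]. \tag{17}$$
On $[a,1-a]$ this is (8). For $u<a$, we have $w\Gamma'(u)=b(a)(1-2a)/2$ and
$$\|h_u\|^2=b(a)^2u(1-u)-2b(a)w\Gamma(u)+w^2\|H\|^2.$$
The derivative of this expression is $2b(a)^2(a-u)\ge0$, so $\|h_u\|\le\|h_a\|$. The case $u>1-a$ is symmetric. This proves (17).

For $t\ge n$, define
$$X_t^\pm(j)=\sum_{k=t-n+1}^t\ \sum_{i=1}^{N_k}b(u_{kj})\big[\pm d\,(\mathbf 1\{y_{k,i}\le j\}-u_{kj})-d^2\big],\qquad u_{kj}=F_{x_k}(j).$$
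The rule signals when $X_t^\pm(j)\ge-\ell^{2/3}$ for some channel and some sign.

Under the null, represent the photons by uniform variables $V_{k,i}$ as in A.1. Then $X_t^+(j)=X'(j)+wZ$, where
$$X'(j)=\sum_{k,i}\big[dh_{u_{kj}}(V_{k,i})-d^2b(u_{kj})\big],\qquad Z=d\sum_{k,i}H(V_{k,i}).$$
By (17), $E\exp\{dh_u(V)-d^2b(u)\}\le1-d^2C_0/2+O(d^3)$, uniformly in $u$. The Poisson generating function, applied conditionally at each step, gives
$$Ee^{X'(j)}\le e^{-C_0\ell/2+o(\ell)},\qquad Ee^{\rho Z}=e^{\rho^2\|H\|^2\ell/2+o(\ell)}.$$
By Hölder's inequality and (9),
$$Ee^{\rho\max_jX_t^+(j)}\le\Big(\sum_jEe^{X'(j)}\Big)^\rho\big(Ee^{\rho Z}\big)^w\le D^\rho e^{-\rho\ell/\beta(\rho)+o(\ell)}.$$
Since $b(u)=b(1-u)$, reversing the channels gives the same bound for $X^-$. The null probability of a signal at time $t$ is therefore at most $D^{\rho-\rho\ell_0/\beta(\rho)+o(1)}$. By the choice of $\ell_0$, this is below $1/(2\gamma)$ for large $D$, and (F1) applies.

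Under an anomaly of size $d$, take its channel $j$ and its sign. In a post-change window, the contribution of each time step to $X_t^\pm(j)$ has nonnegative conditional mean and conditional variance $O(d^2)$. By Chebyshev's inequality, the window fails to signal with conditional probability $O(\ell^{-1/3})$. By (F2), the delay is at most $(1+o(1))n$, uniformly over surveys. Optimizing over $\ell_0$ and $\rho$ completes (a).

*Part (b).* By Corollary 2, the null probability of a signal at any given time is at most $2L/(4L\gamma)$. So (F1) applies. Since $\log L=o(\log D)$,
$$c^2=(1+o(1))\log D\ \min_{0<\rho\le1}\alpha(\rho)(1+r/\rho).$$

Fix $\delta>0$ and let $n=\lceil(1+\delta)c^2/(\mu d^2)\rceil$, which is at most $L$ for large $D$. Consider a post-change window of length $n$, and condition on the past. By Chebyshev's inequality, its photon count is $\mu n+O_p(\sqrt n)$, and the anomaly's channel has $|S(j)|\ge\mu nd-O_p(\sqrt n)$. These bounds are uniform over surveys and anomalies. Because $d\sqrt{\mu n}\ge c\sqrt{1+\delta}$ and $c\to\infty$, the window signals with probability tending to 1. Applying (F2) and letting $\delta\downarrow0$ gives the first inequality in (b).

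For the second inequality, expand in powers of $w$:
$$\frac{\alpha(\rho)}{\beta(\rho)}=\frac{(3-3w+w^2)(e^{2w}-1)}{6w}=1+\frac16\sum_{k\ge4}\frac{2^{k-1}(k-2)(k-3)}{(k+1)!}\,w^k.$$
All coefficients are nonnegative. The ratio is therefore largest at $w=1$, where it equals $(e^2-1)/6$. Comparison with (a) finishes the proof. ∎
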